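\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\br}[1]{\left\{\begin{array}{c}#1\end{array}\right\}}
\renewcommand{\arraystretch}{1.3}
\allowdisplaybreaks

\begin{document}

\begin{center}
\textbf{\LARGE Nested Inequalities Among Divergence Measures\\[4pt] as Comparisons of Slopes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Taneja arranged the differences of eleven symmetric divergence measures, on finite probability distributions with positive entries, in a nested sequence of inequalities. His proof has 59 parts. We give a short proof that can be checked by hand. A change of variable attaches to each measure a point in the plane, and each inequality follows from a comparison between the slopes of two chords. Apart from one table of second derivatives and a few elementary bounds, only linear inequalities are needed. The printed sequence has one wrong coefficient and one false link, neither of which occurs in the 59 parts, and we correct both. We prove all 59 inequalities and, with the coefficient corrected, every comparison in the printed sequence except four, which we disprove.
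\end{abstract}

\section{Introduction}

Throughout, $P$ and $Q$ belong to
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^n p_i=1\Big\},\qquad n\ge2 .
\]
Sums run over $1\le i\le n$, and the argument $(P\|Q)$ is omitted. We start with six standard measures.

\medskip
\noindent\textbf{$\bullet$ Logarithmic divergence measures}
\begin{gather*}
I=\frac12\sum\Big(p_i\ln\frac{2p_i}{p_i+q_i}+q_i\ln\frac{2q_i}{p_i+q_i}\Big),\\
J=\sum(p_i-q_i)\ln\frac{p_i}{q_i},\qquad
T=\sum\frac{p_i+q_i}{2}\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}} .
\end{gather*}

\noindent\textbf{$\bullet$ Non-logarithmic divergence measures}
\[
\Delta=\sum\frac{(p_i-q_i)^2}{p_i+q_i},\qquad
h=\frac12\sum(\sqrt{p_i}-\sqrt{q_i})^2,\qquad
\Psi=\sum\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i}.
\]

The first group consists of the \emph{Jensen--Shannon divergence} \cite{bur}, the \emph{J-divergence} \cite{jef} and the \emph{arithmetic-geometric mean divergence} \cite{tan95}. The second consists of the \emph{triangular discrimination}, the \emph{Hellinger discrimination} and the \emph{symmetric $\chi^2$-divergence}. Taneja \cite{ref} showed that
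\[
\tfrac14\Delta\le I\le h\le\tfrac18J\le T\le\tfrac1{16}\Psi ,
\]
and compared the differences of these six quantities. He added further measures in \cite{new,seq}, and treated eleven together in \cite[Theorem 2.1]{nested}. That theorem is the subject of this paper.

The only earlier proof known to us is the one in \cite{nested}. In most of its 59 parts, a quotient of two second derivatives is maximized by differentiating once more. The sign of the result is often found by squaring out a radical and factoring a polynomial of high degree. Two parts rely on numerically computed roots of polynomials of degrees 12 and 24.

We keep Taneja's idea of comparing second derivatives \cite[Theorem 2.2]{ref}; see also Sason and Verd\'u \cite{sv} on comparing divergences through their generating functions. We work with the variable $|p_i-q_i|/(p_i+q_i)$, which Tops\o e \cite{top} used to compare $I$ with $\Delta$. The new step is to put all eleven second derivatives in the common form \eqref{form}. This explains the constants in the theorem and turns its inequalities into comparisons of slopes. Many of these then follow from earlier ones by the classical three-chord argument for convex functions. No result of the papers just cited is assumed.

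\subsection{Mean Divergence Measures}

Three more measures are differences of means \cite{mean}. With
\[
G=\sum\sqrt{p_iq_i},\qquad
N_1=\sum\Big(\frac{\sqrt{p_i}+\sqrt{q_i}}2\Big)^2,\qquad
N_2=\sum\frac{\sqrt{p_i}+\sqrt{q_i}}2\sqrt{\frac{p_i+q_i}2},
\]
they are $M_1=N_2-N_1$, $M_2=N_2-G$ and $M_3=1-N_2$.

\subsection{Two Further Measures}

The last two measures come from Jain and Srivastava \cite{jas} and from Kumar and Johnson \cite{kuj}:
\[
K_0=\sum\frac{(p_i-q_i)^2}{\sqrt{p_iq_i}},\qquad
F=\frac12\sum\frac{(p_i^2-q_i^2)^2}{(p_iq_i)^{3/2}} .
\]
For each measure $X$, let $\widehat X$ be the multiple of $X$ that appears in the list
\begin{equation}\label{list}
\tfrac14\Delta,\quad I,\quad 4M_1,\quad \tfrac43M_2,\quad h,\quad 4M_3,\quad
\tfrac18J,\quad T,\quad \tfrac18K_0,\quad \tfrac1{16}\Psi,\quad \tfrac1{16}F .
\end{equation}

\subsection{The Pyramid as a Set of Chords}

When $X$ comes after $Y$ in \eqref{list}, put $D_{XY}=\widehat X-\widehat Y$. These 55 differences form the \emph{pyramid} of \cite{nested}. We shall represent them by the 55 chords joining eleven points. For $0\le t<1$ let
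\[
g=\sqrt{1-t^2},\qquad y=\frac1g,\qquad z=y-1\ge0,\qquad c=\frac{\sqrt{1+t}+\sqrt{1-t}}2 ,
\]
and note that $g=2c^2-1$. Put $A_i=(p_i+q_i)/2$ and $t_i=|p_i-q_i|/(p_i+q_i)$.

\begin{lemma}\label{table}
Each of the eleven measures satisfies $\widehat X=\sum A_i\,\phi_X(t_i)$, where $\phi_X(0)=\phi_X'(0)=0$ and
\begin{equation}\label{form}
g^2\phi_X''=1+a_Xz+r_Xz^2 .
\end{equation}
The functions $\phi_X$, the constants $a_X$ and the functions $r_X$ are as follows.
\[
\begin{array}{c|c|c|c|c}
X&\phi_X&g^2\phi_X''&a_X&r_X\\ \hline
\Delta&t^2/2&g^2&-2&d\\
I&\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)&1&0&0\\
M_1&4(c-c^2)=2\phi_h-\phi_{M_3}&2y-yc(2-g)&1/4&m\\
M_2&\frac43(c-g)=\frac43\phi_h-\frac13\phi_{M_3}&\frac43y-\frac13yc(2-g)&3/4&m/3\\
h&1-g&y&1&0\\
M_3&4(1-c)&yc(2-g)&7/4&-m\\
J&\frac t4\ln\frac{1+t}{1-t}=\frac12(\phi_I+\phi_T)&y^2&2&1\\
T&\ln y&2y^2-1&4&2\\
K_0&t^2y/2=(y-g)/2&(3y^3-y)/2&4&\frac92+u\\
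\Psi&t^2y^2/2=(y^2-1)/2&4y^4-3y^2&10&21+v\\
F&t^2y^3/2=(y^3-y)/2&y+\frac{15}2(y^5-y^3)&16&\frac{105}2+w
\end{array}
\]
Here $d,m,u,v,w$ are continuous functions of $t\in[0,1)$ such that
\begin{equation}\label{bounds}
0\le m\le\tfrac9{32},\qquad 4m\le d\le\min\{3,\,2+8m\},\qquad 0\le5u\le v,\qquad 3v\le w .
\end{equation}
\end{lemma}

\begin{proof}
Substituting $\{p_i,q_i\}=\{A_i(1+t_i),A_i(1-t_i)\}$ in the definitions gives the functions $\phi_X$. They are smooth and even on $(-1,1)$ and vanish at $0$. Since $y'=ty^3$ and $t^2=1-g^2$, we have
\[
g^2(\ln y)''=2y^2-1,\qquad g^2(y^k)''=k(k+2)y^{k+2}-k(k+1)y^k\quad(k\in\mathbb Z).
\]
Also $\phi_I''=y^2$ and, by the formula for a sum of two cubes,
\[
\phi_{M_3}''=\tfrac12y^3\big((1+t)^{3/2}+(1-t)^{3/2}\big)=y^3c(2-g).
\]
This gives the third column.

Where that column is a polynomial in $y$, we put $y=1+z$ and expand. We obtain \eqref{form} with
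\[
u=\tfrac32z,\qquad v=16z+4z^2,\qquad w=\tfrac{15}2(9z+5z^2+z^3),
\]
and the bounds on $u,v,w$ hold coefficient by coefficient. For $\Delta$, the relation $gz=1-g$ gives $g^2=1-2z+dz^2$ with $d=2g+g^2$. For $M_3$, the relation $1-g=2(1-c^2)$ gives
\[
1+\tfrac34(1-g)-c(2-g)=\tfrac12(1-c)^2(4c+5)=\mu\,(1-g)^2,\qquad
\mu=\frac1{2(1+c)}+\frac1{8(1+c)^2}.
\]
Multiplying by $y$, we get $yc(2-g)=1+\frac74z-mz^2$ with $m=g\mu\ge0$. The rows $M_1$ and $M_2$ follow by linearity.

Finally, $\frac12\le c\le1$, so $\frac14\le\mu\le\frac12$ and $g\le c$. Hence $4m\le2g\le d\le2+g\le\min\{3,2+8m\}$, and
\[
m\le c\mu=\frac c{2(1+c)}+\frac c{8(1+c)^2}\le\frac14+\frac1{32}=\frac9{32}.\qedhere
\]
\end{proof}

For fixed $t$, we regard $X$ as the point $(a_X,r_X)$. When $a_X>a_Y$, write
\[
[XY]=\frac{r_X-r_Y}{a_X-a_Y},\qquad S_{XY}=\frac{2}{a_X-a_Y}\,D_{XY}.
\]
Thus $[XY]$ is the slope of a chord, and $S_{XY}$ is the corresponding normalized difference.

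\begin{lemma}\label{chord}
\textup{(i)} If $[XY]\le[UV]$ for all $t\in[0,1)$, then $S_{XY}\le S_{UV}$ for all $P,Q\in\Gamma_n$.

\noindent\textup{(ii)} If $a_X<a_Y<a_Z$ and $[YX]\le[ZX]$, then $[ZX]\le[ZY]$.
\end{lemma}

\begin{proof}
By \eqref{form} and Taylor's formula,
\begin{equation}\label{int}
S_{XY}=2\sum A_i\int_0^{t_i}(t_i-t)\,y^2\big(z+z^2[XY]\big)\,\mathrm dt ,
\end{equation}
which proves (i). Part (ii) holds because $[ZX]$ is an average of $[YX]$ and $[ZY]$ with positive weights.
\end{proof}

\section{Nested Inequalities}

The theorem below is \cite[Theorem 2.1]{nested}, with the two corrections explained in Section~\ref{rem}. Lines \eqref{A}--\eqref{H} are the long sequence (7) of that paper, cut into pieces, and \eqref{L} is its inequality (8). The rows inside a pair of braces are parallel branches: an inequality sign next to a brace applies to every row.

\begin{theorem}\label{main}
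For all $n\ge2$ and $P,Q\in\Gamma_n$,
\begin{gather}
D_{I\Delta}\le\tfrac89D_{M_1\Delta}\le\tfrac8{11}D_{M_2\Delta}\le\tfrac23D_{h\Delta}\le\tfrac8{15}D_{M_3\Delta}
\le\br{\frac12D_{J\Delta}\\ \frac83D_{hM_1}}\le\tfrac13D_{T\Delta},\label{A}\\
\tfrac83D_{hM_1}\le\tfrac87D_{M_3I}\le2D_{hI}\le\tfrac83D_{M_2I}\le8D_{M_1I}\le\tfrac12D_{K_0I},\label{B}\\
\br{\frac13D_{T\Delta}\\ \frac83D_{M_2I}}\le\tfrac13D_{K_0\Delta}\le\tfrac12D_{K_0I},\label{C}\\
\br{\frac13D_{T\Delta}\\ \frac83D_{M_2I}}\le\br{D_{TJ}\\ \frac8{15}D_{TM_1}\\ \frac87D_{JM_1}}
\le\tfrac8{13}D_{TM_2}\le\tfrac23D_{Th},\label{D}\\
\tfrac23D_{Th}\le\br{\frac85D_{JM_2}\le2D_{Jh}\\ \frac89D_{TM_3}}\le\tfrac12D_{K_0I},\label{E}\\
\tfrac12D_{K_0I}\le\tfrac8{15}D_{K_0M_1}\le\tfrac8{13}D_{K_0M_2}\le\tfrac23D_{K_0h}
\le\br{\br{D_{K_0J}\\ \frac16D_{\Psi\Delta}}\le\frac15D_{\Psi I}\\ \frac89D_{K_0M_3}}
\le\tfrac8{39}D_{\Psi M_1},\label{F}\\
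\tfrac8{39}D_{\Psi M_1}\le\tfrac8{37}D_{\Psi M_2}\le\tfrac29D_{\Psi h}
\le\br{\frac14D_{\Psi J}\\ \frac8{33}D_{\Psi M_3}}\le\tfrac13D_{\Psi K_0}
\le\br{\frac13D_{\Psi T}\\ \frac19D_{F\Delta}}\le\tfrac18D_{FI},\label{G}\\
\tfrac18D_{FI}\le\tfrac8{63}D_{FM_1}\le\tfrac8{61}D_{FM_2}\le\tfrac2{15}D_{Fh}
\le\br{\frac17D_{FJ}\\ \frac8{57}D_{FM_3}}\le\tfrac16D_{FK_0}\le\tfrac16D_{FT}\le\tfrac13D_{F\Psi},\label{H}
\end{gather}
and
\begin{equation}\label{L}
\br{\frac14D_{Jh}\\ D_{M_1I}\\ \frac19D_{TM_3}}\le D_{JM_3}\le\tfrac1{24}D_{F\Psi}.
\end{equation}
\end{theorem}

\begin{proof}
Multiply \eqref{L} by $8$. The coefficient of every $D_{XY}$ in the theorem is then $2/(a_X-a_Y)$, so every term is an $S_{XY}$. By Lemma~\ref{chord}(i), it suffices to prove the same inequalities for the slopes $[XY]$ at a fixed $t$. We use only the last two columns of the table and the bounds \eqref{bounds}.

\begin{enumerate}
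\item \textbf{For \eqref{A}.} The points $M_1,M_2,h,M_3$ lie on the line $r=\frac43m(1-a)$. So $[hM_1]=-\frac43m$, and for each of these four points $X$,
\[
[X\Delta]=-\frac43m-\frac{d-4m}{a_X+2}.
\]
Since $d\ge4m$, this gives $[M_1\Delta]\le[M_2\Delta]\le[h\Delta]\le[M_3\Delta]\le[hM_1]$. Since $m,d\ge0$,
\begin{gather*}
[I\Delta]=-\tfrac12d\le\tfrac49(m-d)=[M_1\Delta],\\
[M_3\Delta]=-\tfrac4{15}(m+d)\ \le\ [J\Delta]=\tfrac14(1-d)\ \le\ [T\Delta]=\tfrac16(2-d).
\end{gather*}
The remaining inequality $[hM_1]\le[T\Delta]$ is the bound $d\le2+8m$.

\item \textbf{For \eqref{B} and \eqref{C}.} In terms of slopes, these read
\[
-\tfrac43m\le-\tfrac47m\le0\le\tfrac49m\le4m\le\tfrac98+\tfrac14u,\qquad
\br{\frac16(2-d)\\ \frac49m}\le\tfrac16\big(\tfrac92+u-d\big)\le\tfrac98+\tfrac14u .
\]
Both follow from $0\le m\le\frac9{32}$, $0\le d\le3$ and $u\ge0$.

\item \textbf{For \eqref{D} and \eqref{E}.} As $d\ge0$ and $0\le m\le\frac13$, the slopes are separated by constants:
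\begin{gather*}
\br{{[T\Delta]}=\frac16(2-d)\\ {[M_2I]}=\frac49m}\le\tfrac13\le
\br{{[TJ]}=\frac12\\ {[TM_1]}=\frac4{15}(2-m)\\ {[JM_1]}=\frac47(1-m)}
\le\tfrac47\le[TM_2]=\tfrac4{39}(6-m)\le\tfrac23,\\
[Th]=\tfrac23\le\br{{[JM_2]}=\frac4{15}(3-m)\le1=[Jh]\\ {[TM_3]}=\frac49(2+m)}\le\tfrac98\le[K_0I].
\end{gather*}

\item \textbf{For \eqref{F}--\eqref{H}: chords with no common endpoint.} There are five such links. By \eqref{bounds},
\begin{align*}
[K_0h]&=\tfrac32+\tfrac13u\le\tfrac32+\tfrac1{12}v\le\tfrac1{12}(21+v-d)=[\Psi\Delta],\\
[K_0J]&=\tfrac74+\tfrac12u\le\tfrac1{10}(21+v)=[\Psi I],\\
[K_0M_3]&=\tfrac49\big(\tfrac92+u+m\big)\le\tfrac{17}8+\tfrac4{39}v\le\tfrac4{39}(21+v-m)=[\Psi M_1],\\
[\Psi K_0]&=\tfrac16\big(\tfrac{33}2+v-u\big)\le\tfrac{11}4+\tfrac1{18}w\le\tfrac1{18}\big(\tfrac{105}2+w-d\big)=[F\Delta],\\
[\Psi T]&=\tfrac16(19+v)\le\tfrac1{16}\big(\tfrac{105}2+w\big)=[FI].
\end{align*}

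\item \textbf{For \eqref{F}--\eqref{H}: chords with a common endpoint.} Let $Z$ be $K_0$, $\Psi$ or $F$. Then $[ZI]=r_Z/a_Z\ge\frac98$, and $[Z\Delta]=(r_Z-d)/(a_Z+2)\le[ZI]$. The slopes
\[
[M_1I]=4m,\qquad [M_2M_1]=[hM_2]=[M_3h]=-\tfrac43m,\qquad [Jh]=1
\]
are all at most $\frac98$. Starting from $[ZI]$ and applying Lemma~\ref{chord}(ii) repeatedly, we therefore get
\begin{equation}\label{fan}
[Z\Delta]\le[ZI]\le[ZM_1]\le[ZM_2]\le[Zh]\le\br{{[ZJ]}\\ {[ZM_3]}}.
\end{equation}
With part 4, this proves \eqref{F}.

Now take $Z=\Psi$, and let $X$ be $J$ or $M_3$. We have just shown that $[K_0X]\le[\Psi M_1]\le[ZX]$. Hence
\begin{equation}\label{fan2}
[ZX]\le[ZK_0]\le[ZT],
\end{equation}
the first step by Lemma~\ref{chord}(ii) and the second because $a_{K_0}=a_T$ and $r_{K_0}\ge r_T$. With part 4 and \eqref{fan}, this proves \eqref{G}.

It follows that $[K_0X]\le[\Psi M_1]\le[FI]\le[FX]$, so the same argument gives \eqref{fan2} for $Z=F$. Then $[\Psi T]\le[FI]\le[FT]$, and Lemma~\ref{chord}(ii) gives $[FT]\le[F\Psi]$. This proves \eqref{H}.

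\item \textbf{For \eqref{L}.} We have seen that $[Jh]$, $[M_1I]$ and $[TM_3]$ are at most $\frac98$, and
\[
\tfrac98\le[JM_3]=4(1+m)\le\tfrac{41}8\le\tfrac{21}4+\tfrac16(w-v)=[F\Psi].\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Remarks}\label{rem}

In the first three remarks we take $P=\big(\frac{1+\tau}2,\frac{1-\tau}2\big)$ and $Q=\big(\frac{1-\tau}2,\frac{1+\tau}2\big)$ with $0<\tau<1$, so that $\widehat X=\phi_X(\tau)$. The printed sequence means display (7) in the arXiv version of \cite{nested}.

\begin{enumerate}
\item \emph{The constants are best possible.} Since $z=t^2/2+O(t^4)$, formula \eqref{int} gives $S_{XY}=\tau^4/12+O(\tau^6)$ as $\tau\to0$, whenever $a_X>a_Y$. So in each inequality of Theorem~\ref{main} the ratio of the two sides tends to $1$.

\item \emph{First correction.} The printed sequence has $\frac25D_{JM_2}$ where \eqref{E} has $\frac85D_{JM_2}$. By Remark 1, the inequality $\frac23D_{Th}\le\frac25D_{JM_2}$ fails for small $\tau$. Parts 21 and 22 of the proof in \cite{nested} state $D_{Th}\le\frac{12}5D_{JM_2}$ and $D_{JM_2}\le\frac54D_{Jh}$, in agreement with \eqref{E}.

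\item \emph{Second correction.} Read literally, the braces of the printed sequence assert $\frac13D_{T\Delta}\le\frac83D_{M_2I}$. This would put each of $\frac12D_{J\Delta}$ and $\frac13D_{T\Delta}$ below each of $\frac83D_{M_2I}$ and $8D_{M_1I}$. All four comparisons are false: as $\tau\to1$, the functions $\phi_J$ and $\phi_T$ tend to infinity, while $\phi_\Delta$, $\phi_I$, $\phi_{M_1}$ and $\phi_{M_2}$ stay bounded. None of the four is among the 59 parts of \cite{nested}. Every other comparison that passes through the false link is true, by \eqref{A}--\eqref{D} and the lines after them.

\item Theorem~\ref{main} contains the inequalities of all 59 parts; for part 9, note that $D_{M_3h}=D_{hM_1}$. It also contains the printed link $\frac87D_{JM_1}\le\frac8{13}D_{TM_2}$, which is not one of those parts.

\item We did not assume that the list \eqref{list} is nondecreasing, and this now follows. We have $S_{I\Delta}\ge0$ because $\phi_I''=y^2\ge1=\phi_\Delta''$, so every term in the theorem is nonnegative. The consecutive differences that do not appear there are covered by $S_{M_2M_1}=S_{hM_2}=S_{M_3h}=S_{hM_1}$ and $\phi_{K_0}''\ge\phi_T''$.
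\end{enumerate}

\section{Equivalent and Reverse Inequalities}

The numbers $a_X$ also account for the reformulations in Sections 3 and 4 of \cite{nested}. Let $a_X<a_Y<a_Z$. Each of $S_{YX}\le S_{ZX}$ and $S_{ZX}\le S_{ZY}$ is equivalent to
\[
\widehat Y\le\frac{(a_Z-a_Y)\widehat X+(a_Y-a_X)\widehat Z}{a_Z-a_X}.
\]
For instance, the first link of \eqref{A} is $I\le(\Delta+128M_1)/36$, and the last link of \eqref{H} is $\Psi\le(F+16T)/2$.

Whenever the theorem gives $S_{ZX}\le S_{ZY}$ for such a triple, it supplies a reverse to the inequality $D_{ZY}\le D_{ZX}$ that follows from Remark 5:
\[
D_{ZY}\le D_{ZX}\le\frac{a_Z-a_X}{a_Z-a_Y}\,D_{ZY}.
\]
In particular,
\[
D_{K_0J}\le D_{K_0\Delta}\le3D_{K_0J},\qquad
D_{\Psi K_0}\le D_{\Psi\Delta}\le2D_{\Psi K_0},\qquad
D_{F\Psi}\le D_{F\Delta}\le3D_{F\Psi}.
\]

\end{document}
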